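# Near-optimal eventual rates of oblivious augmented Lagrangian methods for distributed linear programs with coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** On linear programs, distributed augmented Lagrangian methods eventually converge exponentially. We determine how fast this convergence can be, on every connected undirected network and up to a factor logarithmic in its diameter. The result concerns *oblivious* algorithms, which combine the outcomes of local minimizations linearly with coefficients fixed in advance. Let $\tau(\kappa)$ be the worst eventual time constant over linear programs with coupling condition number at most $\kappa$. Every oblivious algorithm that converges on all solvable linear programs satisfies $\int_1^\infty d\kappa/\tau(\kappa)\le\pi/\Phi$, where $\Phi\ge\sqrt{N-1}$ is a packing invariant of the $N$-agent network. Conversely, a damped algorithm realizes every profile allowed by this inequality, up to the logarithmic factor, and converges on well-posed convex problems for any penalty. For time-invariant algorithms, two coupling constraints already force a time constant of order $\kappa\Phi$. For Augmented Lagrangian Tracking, the time constant is at least quadratic in $\kappa$, for large $\kappa$, whatever the penalty.

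**Keywords:** Distributed optimization; Constraint-coupled optimization; Augmented Lagrangian; Linear programming; Fundamental limitations

## 1. Introduction

Many large systems consist of agents that make their own decisions and compete for shared resources. Minimizing their total cost is a *Constraint-Coupled Problem* (CCP). In applications such as the charging of a vehicle fleet, the CCP is a linear program and the agents are numerous. It is then important to know how the speed of a distributed algorithm depends on the size and shape of the network.

Early algorithms for CCPs used dual decomposition with a vanishing step-size, see Falsone, Margellos, Garatti, and Prandini (2017). A constant penalty became possible with variants of the Alternating Direction Method of Multipliers (ADMM), see Chang, Hong, and Wang (2015) and Falsone, Notarnicola, Notarstefano, and Prandini (2020). The Augmented Lagrangian Tracking (ALT) algorithm of Falsone and Prandini (2023) converges for every positive penalty, without smoothness or strong convexity. On a charging problem, its authors observed an eventually exponential decay whose slope did not depend on the penalty. They left the convergence rate open.

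Since then, Liu, Wu, Wang, and Lu (2025) have proved an $O(1/k)$ rate for a family that contains ALT. Linear convergence under additional regularity is shown in Gong and Zhang (2023) for a related method, and in Yuan and Xiao (2026) for ALT. For centralized ADMM on polyhedral problems, the eventual rate is studied in Boley (2013) and Liang, Fadili, and Peyré (2017). Applegate, Hinder, Lu, and Lubin (2023) show that restarts make the time constant linear in an error-bound constant of the whole program. To our knowledge, none of these works identifies the best rate that a given network allows.

Matching upper and lower bounds over networks are known for smooth strongly convex problems, in terms of a spectral gap, see Scaman, Bach, Bubeck, Lee, and Massoulié (2017) and Yarmoshik et al. (2024). Linear programs behave differently. Near the optimum, typically only a few agents react to a change of the multipliers, and the others do not know which ones.

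We show that the relevant quantity is then
$$\Phi=\max_{R\ge1}R\sqrt{M(R)-1},\tag{1}$$
where $M(R)$ is the largest number of agents at pairwise distance at least $R$. We consider oblivious algorithms that converge on all solvable linear programs (Section 3.1). We measure them by their worst eventual time constant $\tau(\kappa)$ on $\kappa$-conditioned programs (Definition 1). Our contributions are the following:

- Every such algorithm obeys $\int_1^\infty d\kappa/\tau(\kappa)\le\pi/\Phi$. The proof uses programs with up to $N$ coupling constraints.
- For time-invariant algorithms and $\kappa\ge3$, two coupling constraints suffice to force a time constant of at least $\kappa\Phi/17$.
- A new algorithm matches both bounds on every network, up to a factor of order $1+\log(\text{diameter})$. It converges on well-posed convex problems for any penalty.
- For $\kappa$ above an absolute constant, ALT has a time constant of order at least $\kappa^2\max\{N\gamma,1/\gamma\}$, where $\gamma$ is the spectral gap. On expanders this is $\kappa^2N$, whereas the optimum is of order $\kappa\sqrt N$.

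All rates are asymptotic, and we do not bound the preceding transient. The lower bounds do not cover algorithms that adapt their coefficients to the data.

Section 2 introduces the problem. Section 3 states the lower bounds, presents the algorithm, and relates both to earlier work. Section 4 gives examples and Section 5 concludes. Proofs are collected in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb 1$ for the all-ones vector, $e_i$ for the $i$th coordinate vector, and $\mathrm i$ for the imaginary unit. For a concave function $\varphi$, $\partial\varphi$ is its superdifferential. The dual of a cone $K$ is $K^*=\{\lambda:\lambda^\top r\ge0\ \ \forall r\in K\}$. The condition number of a matrix with independent columns is the ratio of its largest to its smallest singular value.

## 2. Constraint-coupled optimization

Consider $N\ge2$ agents and the problem
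$$\inf_{x_i\in X_i}\ \sum_{i=1}^Nf_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^NA_ix_i=b,\qquad\sum_{i=1}^Nh_i(x_i)\le0,\tag{$\mathcal P$}$$
with $p$ equality and $q$ inequality coupling constraints. Given a splitting $b=\sum_ib_i$, let
$$\mathcal X_i=\{(x_i,r_i):\ x_i\in X_i,\ r_i=(A_ix_i-b_i,\ h_i(x_i)+\sigma_i),\ \sigma_i\ge0\}.$$
The coupling constraints then read $\sum_ir_i=0$. The local dual functions are
$$\varphi_i(\lambda)=\inf_{(x_i,r_i)\in\mathcal X_i}f_i(x_i)+\lambda^\top r_i,\qquad\lambda\in\mathbb R^{p+q}.$$
We call $(\lambda^\star,r^\star)$ an *optimal pair* if $r_i^\star\in\partial\varphi_i(\lambda^\star)$ for all $i$ and $\sum_ir_i^\star=0$.

**Assumption 1** (*Convexity*). All $f_i$, $h_i$ and $X_i$ are convex. □

**Assumption 2** (*Well-posedness*). The optimal value $f^\star$ is finite and equals $\sup_\lambda\sum_i\varphi_i(\lambda)$. An optimal pair exists, and the local minima in (2b) below are attained. □

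By a *linear program* we mean an instance with affine $f_i$ and $h_i$, polyhedral $X_i$, and finite $f^\star$. Such an instance satisfies both assumptions. Given one of its optimal pairs, let $K_i$ be the polyhedral cone generated by $\partial\varphi_i(\lambda^\star)-r_i^\star$. It contains the directions in which agent $i$ can change its use of the resources, at price $\lambda^\star$, without loss.

**Definition 1** (*Conditioning*). A linear program is *$\kappa$-conditioned* if, for every optimal pair, the cones $K_i$ have finite generating sets $\mathcal A_i$ with the following property. Every matrix with linearly independent columns taken from $\bigcup_i\mathcal A_i$ has condition number at most $\kappa$. □

Only finitely many cones arise, so every linear program is $\kappa$-conditioned for some $\kappa\ge1$. Neither uniqueness nor nondegeneracy is required. The matrices involved have at most $p+q$ columns, however large $N$ is.

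## 3. Eventual rates over a network

### 3.1. Distributed computation framework

The agents communicate over a fixed, connected, undirected graph $\mathcal G$ with hop distance $\operatorname{dist}(i,j)$. We set $\Lambda=1+\log_2\operatorname{diam}(\mathcal G)$.

An *oblivious algorithm* performs, for $k=0,1,\dots$, the steps
$$\ell_i^k=\sum_{s<k}\sum_{j=1}^N\alpha_{ij}^{k,s}r_j^s,\tag{2a}$$
$$(x_i^k,r_i^k)\in\arg\min_{(x_i,r_i)\in\mathcal X_i}f_i(x_i)+{\ell_i^k}^\top r_i+\tfrac{c_i^k}{2}\|r_i\|^2,\tag{2b}$$
$$\lambda_i^k=\ell_i^k+c_i^kr_i^k.\tag{2c}$$
Information travels one hop per iteration, so $\alpha_{ij}^{k,s}=0$ whenever $k-s<\operatorname{dist}(i,j)$. Otherwise the real numbers $\alpha_{ij}^{k,s}$ and $c_i^k>0$ are arbitrary. They may be designed with full knowledge of $\mathcal G$, but they are the same for all problems and all $p,q$.

The algorithm is *time-invariant* if $c_i^k$ does not depend on $k$ and $\alpha_{ij}^{k,s}$ depends on $(k,s)$ only through $k-s$.

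This model allows unbounded memory, momentum, scheduled restarts and scheduled penalties. It contains ALT, Tracking-ADMM and dual consensus ADMM, started from zero multipliers and trackers. Some restriction on the algorithms is unavoidable, since agents that forward their entire data can solve a linear program in finitely many rounds.

We measure the error by
$$E^k=\Big|\sum_if_i(x_i^k)-f^\star\Big|+\Big\|\sum_ir_i^k\Big\|,$$
whose second term bounds the constraint violation. An oblivious algorithm is *admissible* if $E^k\to0$ on every linear program. Its *time constant* on a given problem is
$$\inf\{\tau>0:\ \sup_kE^ke^{k/\tau}<\infty\}\in[0,\infty].$$
Let $\tau(\kappa)$ be the supremum of the time constant over all $\kappa$-conditioned linear programs. Let $\tau_2(\kappa)\le\tau(\kappa)$ be the supremum over those with $p=2$ and $q=0$.

### 3.2. Lower bounds

**Theorem 1** (*Rate budget*). *Every admissible algorithm on $\mathcal G$ satisfies*
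$$\int_1^\infty\frac{d\kappa}{\tau(\kappa)}\le\frac{\pi}{\Phi}.\tag{3}$$
*In particular, $\tau(\kappa)\ge(\kappa-1)\Phi/\pi$ for all $\kappa\ge1$.* □

Like Bode's sensitivity integral, (3) is a budget shared among all problems. For instance, no single admissible algorithm has $\tau(\kappa)=O(\kappa\log\kappa)$ as $\kappa\to\infty$. Moreover $\Phi\ge\sqrt{N-1}$, so the budget shrinks with the number of agents even on a complete graph.

For time-invariant algorithms, the slowdown is already present when the agents share only two resources.

**Theorem 2** (*Two coupling constraints*). *Every time-invariant admissible algorithm on $\mathcal G$ satisfies $\tau_2(\kappa)\ge\kappa\Phi/17$ for all $\kappa\ge3$.* □

**Theorem 3** (*Rate of ALT*). *There are absolute constants $\kappa_0,c_0>0$ with the following property. Let the consensus matrix $W$ be symmetric, doubly stochastic and positive semi-definite, with second largest eigenvalue $1-\gamma<1$. Then ALT, started from zero with any penalty $c>0$, satisfies*
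$$\tau_2(\kappa)\ge c_0\,\kappa^2\max\{N\gamma,\ 1/\gamma\}\qquad\text{for all }\kappa\ge\kappa_0.\quad\square$$

Thus a large spectral gap slows ALT down just as a small one does, and the penalty cannot compensate.

### 3.3. Proposed algorithm

In the examples behind Theorem 3, the iterates oscillate much faster than they decay. Algorithm 1 damps such oscillations by letting each agent exchange a fraction $\eta_k\in(0,1/2]$ of its state with a slow local copy $y_i$.

The algorithm uses a penalty $c>0$ and weights $w_{ij}=w_{ji}\ge0$ on the edges of $\mathcal G$, without self-loops. The edges of positive weight must connect all agents. We set $d_i=\sum_jw_{ij}$.

---

**Algorithm 1** Damped augmented Lagrangian consensus

1. **Initialization:** $m_i^0=g_i^0=0\in\mathbb R^{p+q}$, $y_i^0=(0,0)$
2. **For** $k=0,1,\dots$
3. &emsp;$\ell_i^k=m_i^k+g_i^k$
4. &emsp;compute $(x_i^k,r_i^k)$ and $\lambda_i^k$ from (2b)–(2c) with $c_i^k=c/d_i$
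5. &emsp;$\delta_i^k=\frac1{2d_i}\sum_jw_{ij}(\lambda_j^k-\lambda_i^k)$
6. &emsp;$\xi_i^k=(\lambda_i^k+\delta_i^k,\ g_i^k+\delta_i^k)$
7. &emsp;$(m_i^{k+1},g_i^{k+1})=(1-\eta_k)\xi_i^k+\eta_ky_i^k$
8. &emsp;$y_i^{k+1}=(1-\eta_k)y_i^k+\eta_k\xi_i^k$

---

Each iteration needs one local minimization and one broadcast of $\lambda_i^k$. The algorithm is oblivious, and it is time-invariant when $\eta_k$ is constant.

**Theorem 4** (*Optimality*). *Under Assumptions 1 and 2, let $c>0$ and $\sum_k\eta_k=\infty$. Then there is an optimal pair such that $\lambda_i^k\to\lambda^\star$ and $r_i^k\to r_i^\star$ for all $i$. Moreover, $E^k\to0$.* □

Regard the weights as conductances, and let $\mathcal R(i,o)$ be the effective resistance between agents $i$ and $o$. Define
$$C_w=\Big(\sum_id_i\Big)\min_o\max_i\mathcal R(i,o).$$
This is the largest commute time of the weighted random walk to the best root $o$, see Lyons and Peres (2016, Chapter 2). In particular, $C_w\ge2$.

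A *profile* is a nondecreasing function $\bar\tau:[1,\infty)\to(0,\infty)$ that is constant on $[1,2]$. We write $I(\bar\tau)=\int_1^\infty d\kappa/\bar\tau(\kappa)$.

**Theorem 5** (*Achievable rates*). *For every $c>0$, Algorithm 1 has the following properties.*

*(a) If $\eta_k\equiv\eta$, then $\tau(\kappa)\le18\,(1+5\kappa\sqrt{C_w}\,\eta)^2/\eta$. For $\eta=1/(5\kappa\sqrt{C_w})$, this bound equals $360\,\kappa\sqrt{C_w}$.*

*(b) For every profile with $I(\bar\tau)\le1/(2100\sqrt{C_w})$, some sequence $\{\eta_k\}$ gives $\tau(\kappa)\le\bar\tau(\kappa)$ for all $\kappa\ge1$.*

*(c) One universal sequence $\{\eta_k\}$ gives $\tau(\kappa)=O\big(\kappa\sqrt{C_w}\log^2(\kappa C_w)\big)$ for all $\kappa$, all graphs and all weights, with an absolute constant.*

*All these sequences satisfy $\sum_k\eta_k=\infty$.* □

With unit weights, part (c) needs no global information about the problem or the network. If the graph is known, the weights can be chosen to approach $\Phi$.

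**Proposition 1** (*Choice of weights*). *Every $\mathcal G$ has weights with $\sqrt{C_w}\le2\sqrt2\,\Lambda\Phi$.* □

Combining Theorems 1, 2, 4 and 5 with Proposition 1 gives our main conclusion.

**Corollary 1** (*Best eventual rates*). *On every connected undirected graph:*

*(i) If an admissible algorithm satisfies $\tau\le\bar\tau$ for a profile $\bar\tau$, then $I(\bar\tau)\le\pi/\Phi$. Conversely, such an algorithm exists whenever $I(\bar\tau)\le1/(6000\,\Lambda\Phi)$.*

*(ii) For $\kappa\ge3$, the infimum of $\tau(\kappa)$ over admissible algorithms lies between $\kappa\Phi/17$ and $1020\,\kappa\Lambda\Phi$. So does the infimum of $\tau_2(\kappa)$ over time-invariant admissible algorithms.* □

The numerical constants have not been optimized.

### 3.4. Connections with existing algorithms

Setting $\eta_k=0$ in Algorithm 1 gives a weighted form of the dual consensus ADMM of Chang et al. (2015). The copy $y_i$ is a moving version of the anchor of Halpern (1967), and it plays the role that restarts play in Applegate et al. (2023). Sharing time among several scales, as in Theorem 5(b)–(c), follows the idea of universal restart sequences (Luby, Sinclair, & Zuckerman, 1993). Definition 1 is akin to the circuit imbalance used by Cole, Hertrich, Tao, and Végh (2024).

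Polynomial lower bounds for oblivious centralized methods appear in Arjevani and Shamir (2016). Our use of omitted values in Theorem 2 comes from gain-margin theory (Khargonekar & Tannenbaum, 1985).

The graph quantities were suggested by quantum search. When a single agent reacts to the price, ADMM is built from the same two reflections as a quantum walk with one marked vertex. Square roots of hitting and commute times appear in Szegedy (2004) and Belovs (2013). Bounds from well-separated sites appear in Aaronson and Ambainis (2005), and damping appears in Mizel (2009). Our proofs use no result from that literature.

## 4. Examples

### 4.1. Artificial examples

Take $W=\mathbb 1\mathbb 1^\top/N$ and the two-constraint program in the proof of Theorem 3. Set $\epsilon=2/(N(1+\kappa^2))$. The dominant poles in (8) are $\zeta=1\pm\mathrm i\sqrt{\epsilon/(1-\epsilon)}$. Hence, for every penalty, ALT oscillates with a period of order $\kappa\sqrt N$ and decays with a time constant close to $N(1+\kappa^2)$.

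The table lists orders of magnitude for large $\kappa$. Its last column uses lazy Metropolis weights for $W$.

| Network | $C_w$, unit weights | Best $\tau(\kappa)$ | ALT, at least |
|---|---|---|---|
| Complete graph or bounded-degree expander | $N$ | $\kappa\sqrt N$ | $\kappa^2N$ |
| Ring | $N^2$ | $\kappa N$ | $\kappa^2N^2$ |
| Square grid | $N\log N$ | $\kappa\sqrt N$ to $\kappa\sqrt{N\log N}$ | $\kappa^2N$ |
| $\sqrt N$ paths of length $\sqrt N$ joined at a hub | $N^{3/2}$ | $\kappa N^{3/4}$ | $\kappa^2N$ |

The lower bounds in the third column follow by using in (1) all the agents (first and third rows), two opposite agents (second row), or the tips of the paths (last row). The last two networks have the same size, diameter and Laplacian algebraic connectivity, up to constants. Their best rates nevertheless differ polynomially.

### 4.2. Realistic example

Consider the charging problem of Vujanic, Mohajerin Esfahani, Goulart, Mariéthoz, and Morari (2016), in the continuous charging-only form used by Falsone and Prandini (2023). There are $q$ time slots, each with a limit on the total power. Each vehicle has bounds on its power in each slot and on its cumulative charge.

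In terms of cumulative charge, every edge direction of a local polytope is a multiple of the indicator of an interval of slots. Hence the cones $K_i$ are generated by vectors of the form $\pm e_t$ and $e_t-e_{t'}$.

A matrix with independent columns of this form has norm at most $\sqrt{2q}$. It is also totally unimodular, so it has a square submatrix, using all its columns, whose inverse has entries in $\{0,\pm1\}$. Its smallest singular value is therefore at least $1/q$.

Every feasible instance is thus $\sqrt2\,q^{3/2}$-conditioned, whatever the fleet size, the prices and the battery limits. Theorem 5(a) gives one choice of $\eta$ with time constant $O(q^{3/2}\sqrt{C_w})$ on all these instances. On a bounded-degree expander this is $O(q^{3/2}\sqrt N)$.

## 5. Conclusions

For oblivious augmented Lagrangian methods, the eventual rates achievable on linear programs are governed by one integral inequality and one packing invariant of the network. A damped ADMM iteration attains them up to a logarithm of the diameter, and it converges on well-posed convex problems for any penalty. Removing the logarithm and bounding the transient remain open.

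## Appendix. Proofs

We first introduce the test programs used in Theorems 1–3. We then write Algorithm 1 as a damped fixed-point iteration to prove Theorems 4 and 5. The weights are constructed last.

### Auxiliary construction

Let $S$ be a set of $M\ge2$ agents at pairwise distance at least $R$, with $R$ an integer. For $-1/(M-1)<t<1$, the matrix $G_t=(1-t)I+t\mathbb 1\mathbb 1^\top$ is positive definite. Choose a basis $\{a_i\}_{i\in S}$ of $\mathbb R^M$ with Gram matrix $G_t$, and let $\{a_i^*\}$ be its dual basis.

Given $\beta\in\mathbb R^S$, take $p=M$, $q=0$, zero costs, and all $b_i=0$. Agent $i\in S$ has local set $\mathbb R\times\{1\}$ and coupling matrix $[a_i,\,-\beta_ia_i^*]$. Writing $x_i$ for its free variable, we have $r_i=a_ix_i-\beta_ia_i^*$. Every other agent has $X_i=\{0\}$, so that $r_i=0$.

The coupling constraint is equivalent to $G_tx=\beta$, so $E^k$ is a fixed norm of $x^k-G_t^{-1}\beta$. The cones are $K_i=\mathbb Ra_i$ on $S$ and $\{0\}$ elsewhere. The program is therefore $\kappa$-conditioned, with $\kappa^2$ the condition number of $G_t$.

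For $i\in S$, the optimality condition of (2b) is $a_i^\top\lambda_i^k=0$, that is,
$$c_i^k(x_i^k-\beta_i)+\sum_{s<k}\alpha_{ii}^{k,s}(x_i^s-\beta_i)+t\sum_{j\in S\setminus\{i\}}\ \sum_{s\le k-R}\alpha_{ij}^{k,s}x_j^s=0.\tag{4}$$
By induction, $x_i^k$ is a polynomial in $t$ of degree at most $k/R$.

### Proof of Theorem 1 (Rate budget)

Take $\beta=\mathbb 1$ and set $u=(1+(M-1)t)/M\in(0,1)$. The solution is $x_i=1/(Mu)$. The eigenvalues of $G_t$ are $Mu$ and $M(1-u)/(M-1)$. Thus the program is $\kappa(u)$-conditioned, where
$$\kappa(u)=\max\{\xi,1/\xi\},\qquad\xi=\sqrt{\frac{1-u}{(M-1)u}}.$$

Fix $i\in S$ and let $P_k(u)=1-Mu\,x_i^k$. This polynomial has degree at most $k/R+1$, and $P_k(0)=1$. For each $u\in(0,1)$, admissibility gives $P_k(u)\to0$, and
$$\limsup_{k\to\infty}\frac1k\log|P_k(u)|\le-\frac1{\tau(\kappa(u))}.\tag{5}$$

Since $\{P_k\}$ is pointwise bounded, it is uniformly bounded on some set of measure $\mu>0$. By the Remez inequality, a polynomial of degree $n$ bounded by one on such a set is bounded by $(4/\mu)^n$ on $[0,1]$, see Borwein and Erdélyi (1995, Section 5.1). Hence the functions $k^{-1}\log|P_k|$, $k\ge1$, are uniformly bounded above on $[0,1]$.

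Let $0<a<1$. Every polynomial $P$ of degree at most $n$ satisfies
$$\log|P(0)|\le n\log\frac{1+\sqrt a}{1-\sqrt a}+\int_a^1\log|P(u)|\,\frac{\sqrt a\,du}{\pi u\sqrt{(u-a)(1-u)}}.\tag{6}$$
This is the Poisson–Jensen inequality on the complement of $[a,1]$, see Ransford (1995, Chapter 4). The coefficient of $n$ is the value at $0$ of the Green function with pole at infinity. The density is that of harmonic measure seen from $0$.

Apply (6) to $P_k$ and divide by $k$. The reverse Fatou lemma and (5) give
$$\int_a^1\frac1{\tau(\kappa(u))}\,\frac{\sqrt a\,du}{\pi u\sqrt{(u-a)(1-u)}}\le\frac1R\log\frac{1+\sqrt a}{1-\sqrt a}.$$
Replacing $u-a$ by $u$ decreases the left-hand side. Dividing by $\sqrt a$ and letting $a\to0$, we obtain
$$\int_0^1\frac{du}{\tau(\kappa(u))\,u^{3/2}(1-u)^{1/2}}\le\frac{2\pi}R.$$
Now $u^{-3/2}(1-u)^{-1/2}du=-2\sqrt{M-1}\,d\xi$. Keeping only the range $\xi\ge1$ yields
$$\int_1^\infty\frac{d\kappa}{\tau(\kappa)}\le\frac{\pi}{R\sqrt{M-1}}.$$
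Choosing $S$ and $R$ that attain (1) proves (3). The last claim follows because $\tau$ is nondecreasing. □

### Proof of Theorem 2 (Two coupling constraints)

For a time-invariant algorithm, define the formal power series
$$Z(\zeta)=\operatorname{diag}(c_i)+\sum_{n\ge1}[\alpha_{ij}^{n,0}]\,\zeta^n.$$
Set $F_{ij}=Z_{ij}/Z_{ii}$ for $i\ne j$ and $F_{ii}=0$, and let $F_S$ be the restriction of $F$ to $S$. Then $F_S=O(\zeta^R)$, and (4) becomes
$$(1-\zeta)\sum_kx^k\zeta^k=(I+tF_S(\zeta))^{-1}\beta.\tag{7}$$
If $x^k$ converges, the left-hand side is holomorphic for $|\zeta|<1$. If the time constant is below $1/\delta$, it is holomorphic for $|\zeta|<e^\delta$ and equals $G_t^{-1}\beta$ at $\zeta=1$.

We may assume $\tau_2(\kappa)<\infty$. Fix $0<\delta<1/\tau_2(\kappa)$.

*Step 1: pairs of agents.* For $S=\{i,j\}$, put $\phi=F_{ij}F_{ji}$. Then
$$(I+tF_S)^{-1}=\frac1{1-t^2\phi}\begin{bmatrix}1&-tF_{ij}\\-tF_{ji}&1\end{bmatrix}.\tag{8}$$
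These programs are $\kappa$-conditioned for $0<t\le t_0=(\kappa^2-1)/(\kappa^2+1)$. For such $t$, the matrix (8) is holomorphic on $|\zeta|<e^\delta$.

Hence $\phi$ is meromorphic on this disc and omits $[t_0^{-2},\infty)$. It has no poles, since near a pole it would take every sufficiently large value. By (8), $F_{ij}$ and $F_{ji}$ are holomorphic there too. Since $I+tF_S(1)=G_t$, both equal one at $\zeta=1$.

Write $t_0^{-2}=1+\sigma^2$. For $\kappa\ge3$,
$$\sigma=\frac{2\kappa}{\kappa^2-1}\le\frac9{4\kappa}\le\frac34.$$
The function $\psi=\sqrt{1+\sigma^2-\phi}$ has positive real part on the disc and is real on the real axis, with $\psi(1)=\sigma$. For $s\ge0$, Harnack's inequality gives
$$\psi(e^{-s})\le\sigma\,\frac{\tanh((\delta+s)/2)}{\tanh(\delta/2)}\le\sigma(1+s/\delta).$$
For $s\le s_0=\kappa\delta/6$ we have $\sigma s/\delta\le3/8$, and therefore
$$\phi(e^{-s})\ge1-2\cdot\tfrac34\cdot\tfrac38-\tfrac9{64}>\tfrac14.$$
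By continuity from $\zeta=1$, both $F_{ij}$ and $F_{ji}$ are positive at $\rho=e^{-s_0}$, and their product exceeds $1/4$.

*Step 2: a large eigenvalue.* Let $S$ attain (1). Let $\mu$ and $v>0$ be the Perron eigenvalue and eigenvector of $F_S(\rho)$. By the arithmetic–geometric mean inequality,
$$M\mu=\sum_{i<j}\Big(F_{ij}(\rho)\frac{v_j}{v_i}+F_{ji}(\rho)\frac{v_i}{v_j}\Big)\ge\frac{M(M-1)}2.$$
Thus $\mu\ge(M-1)/2$.

*Step 3: an upper bound on that eigenvalue.* By admissibility and (7), $I+tF_S(\zeta)$ is invertible for all $0\le t<1$ and $|\zeta|<1$. Hence, for each such $t$, its spectrum avoids $(-\infty,0]$.

Let $\chi(z)=(\sqrt z-1)/(\sqrt z+1)$. The matrix function $Y=\chi(I+tF_S)$ is holomorphic on the unit disc, has spectral radius below one, and is $O(\zeta^R)$. The Schwarz lemma gives $|\operatorname{tr}Y(\zeta)^n|\le M|\zeta|^{nR}$ for all $n\ge1$. So $Y(\rho)$ has spectral radius at most $\rho^R$.

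Letting $t\to1$, we get $\chi(1+\mu)\le\rho^R$, that is,
$$\mu\le\frac1{\sinh^2(Rs_0/2)}\le\frac4{R^2s_0^2}.$$
Together with Step 2, this gives $s_0\Phi\le2\sqrt2$. Therefore $1/\delta\ge\kappa\Phi/(12\sqrt2)\ge\kappa\Phi/17$. Letting $\delta$ increase to $1/\tau_2(\kappa)$ concludes the proof. □

### Proof of Theorem 3 (Rate of ALT)

The multipliers and trackers of ALT satisfy $\lambda^{k+1}=W\lambda^k-c\,d^{k+1}$ and $d^{k+1}=Wd^k-r^{k+1}+r^k$. From zero initial conditions, and after shifting $k$ by one, this is (2) with
$$Z(\zeta)=c(1-\zeta)(I-\zeta W)^{-2}.$$
The penalty cancels in $F$. We locate a pole of (8) close to the unit circle.

Let $L=I-W$ and $v_a=L^+e_a$, where $L^+$ is the pseudoinverse. Choose the pair $i,j$ that maximizes $\Delta=\|v_i-v_j\|^2$. The vectors $v_a$ sum to zero, so $\|v_a\|^2\le\Delta$ for every $a$.

The nonzero eigenvalues of $L$ lie in $[\gamma,1]$, which gives $\Delta\ge2$. A unit eigenvector for $\gamma$ has zero mean, so two of its entries differ by at least $2/\sqrt N$. Consequently,
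$$\Delta\ge\max\{2,\ 4/(N\gamma^2)\}.\tag{9}$$

Set $\zeta=1/(1+s)$. Up to a scalar factor, $Z$ equals $\mathbb 1\mathbb 1^\top+Ns^2Q(s)$, where
$$Q_{ab}(s)=v_a^\top L^2(sI+L)^{-2}v_b$$
and the inverse is taken on $\mathbb 1^\perp$. The functions $\Gamma_{ab}(\xi)=Q_{ab}(\gamma\xi)/\Delta$ are holomorphic and bounded by $4$ on $|\xi|\le1/2$.

Put $\epsilon=s\sqrt{N\Delta}$ and $\nu=1/(\gamma\sqrt{N\Delta})$, so that $\nu\le1/2$ by (9). Since $1/\phi=Z_{ii}Z_{jj}/Z_{ij}^2$, we have
$$\frac1\phi-1=\epsilon^2\,\Theta(\epsilon^2,\nu\epsilon),\qquad
\Theta(z,\xi)=\frac{\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}+z(\Gamma_{ii}\Gamma_{jj}-\Gamma_{ij}^2)}{(1+z\Gamma_{ij})^2},$$
with each $\Gamma$ evaluated at $\xi$.

We have $\Theta(0,0)=1$, and $|\Theta|\le80$ for $|z|\le1/8$, $|\xi|\le1/2$. By Cauchy's estimates, on a smaller bidisc of absolute size, $\Theta^{-1/2}$ is holomorphic, bounded by $2$, and Lipschitz with an absolute constant. It is real for real arguments.

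Take $t=t_0$ and $\omega=\sqrt{1-t_0^2}\le2/\kappa$. The equation $t^2\phi=1$ holds at any fixed point of
$$\epsilon\mapsto\mathrm i\omega\,\Theta(\epsilon^2,\nu\epsilon)^{-1/2}.$$
For $\kappa$ above an absolute constant, this map is a $1/2$-contraction of the disc $|\epsilon|\le2\omega$. The same holds with $\nu$ replaced by $0$. That second map preserves the imaginary axis, so its fixed point is imaginary.

The two maps differ by $O(\nu\omega^2)$. The fixed point of the first therefore has $|\operatorname{Re}\epsilon|=O(\nu\omega^2)$, which means
$$|\operatorname{Re}s|=O\Big(\frac1{\kappa^2\gamma N\Delta}\Big).$$
Since $\gamma N\Delta\ge4$, this is at most $1/2$ once $\kappa_0$ is large enough.

For $\beta=e_i$, the function (7) thus has a pole $\zeta_0$ with $\log|\zeta_0|\le2|\operatorname{Re}s|$. The time constant is then at least an absolute multiple of $\kappa^2\gamma N\Delta$, and (9) concludes the proof. □

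### Proof of Theorem 4 (Optimality)

Consider arrays $z=(z_{ij})$ of vectors in $\mathbb R^{p+q}$, indexed by the ordered pairs with $w_{ij}>0$. Define
$$\|z\|^2=\sum_{i,j}w_{ij}\|z_{ij}\|^2,\qquad(\operatorname{div}z)_i=\sum_jw_{ij}z_{ij}.$$
Write $z=m+g$ for the orthogonal decomposition into a symmetric and an antisymmetric array.

Each $-\varphi_i$ is closed, proper and convex. Hence there are unique $\lambda_i$ and $r_i$, Lipschitz in $z$, such that
$$d_i\lambda_i=(\operatorname{div}z)_i+c\,r_i,\qquad r_i\in\partial\varphi_i(\lambda_i).\tag{10}$$
Define $(Tz)_{ij}=\lambda_j+g_{ij}$, so that $(2Tz-z)_{ij}=2\lambda_j-z_{ji}$. For two arrays $z$ and $z'$, (10) gives
$$\|(2Tz-z)-(2Tz'-z')\|^2=\|z-z'\|^2+4c\sum_i(\lambda_i-\lambda_i')^\top(r_i-r_i')\le\|z-z'\|^2.$$
Thus $T$ is firmly nonexpansive.

We have $(Tz-z)_{ij}=\lambda_j-m_{ij}$. The fixed points are therefore exactly the arrays $z_{ij}=\lambda^\star+g_{ij}$, with $g$ antisymmetric, for which $(\lambda^\star,-c^{-1}\operatorname{div}g)$ is an optimal pair. Fixed points exist, because by connectivity every zero-sum vector is the divergence of an antisymmetric array.

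By convexity, a minimizer in (2b) also minimizes $f_i(x_i)+{\lambda_i^k}^\top r_i$ over $\mathcal X_i$. Hence $r_i^k\in\partial\varphi_i(\lambda_i^k)$. It follows by induction that Algorithm 1 implements
$$z^{k+1}=(1-\eta_k)Tz^k+\eta_ky^k,\qquad y^{k+1}=(1-\eta_k)y^k+\eta_kTz^k,\tag{11}$$
with $z^0=y^0=0$. Indeed, the map $m+g\mapsto d_i^{-1}((\operatorname{div}m)_i,(\operatorname{div}g)_i)$ sends $z^k$, $Tz^k$ and $y^k$ to $(m_i^k,g_i^k)$, $\xi_i^k$ and $y_i^k$, respectively.

For a fixed point $z^\star$, let $V^k(z^\star)=\|z^k-z^\star\|^2+\|y^k-z^\star\|^2$. Since $2\eta_k(1-\eta_k)\ge\eta_k$,
$$V^{k+1}(z^\star)\le V^k(z^\star)-\|Tz^k-z^k\|^2-\eta_k\|Tz^k-y^k\|^2.\tag{12}$$
So the iterates are bounded and $Tz^k-z^k\to0$. Because $\sum_k\eta_k=\infty$, also $\liminf_k\|Tz^k-y^k\|=0$. A subsequence of $(z^k,y^k)$ thus converges to $(z^\infty,z^\infty)$ for some fixed point $z^\infty$. By (12) the whole sequence converges, and so do $\lambda_i^k$ and $r_i^k$.

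Finally, $f_i(x_i^k)=\varphi_i(\lambda_i^k)-{\lambda_i^k}^\top r_i^k$. The definition of $\varphi_i(\lambda^\star)$ and the supergradient inequality at $\lambda^\star$ give
$$-{\lambda^\star}^\top\sum_ir_i^k\ \le\ \sum_if_i(x_i^k)-f^\star\ \le\ \sum_i{\lambda_i^k}^\top(r_i^\star-r_i^k).$$
Therefore
$$E^k=O(\|z^k-z^\infty\|),\tag{13}$$
which concludes the proof. □

### Auxiliary result

**Lemma 1.** *For a $\kappa$-conditioned linear program, every fixed point of $T$ has a neighborhood in which*
$$\operatorname{dist}(z,\operatorname{Fix}T)\le H\|Tz-z\|,\qquad H=5\kappa\sqrt{C_w}.$$

**Proof.** Let $(\lambda^\star,r^\star)$ be the optimal pair of the given fixed point. Since $\varphi_i$ is polyhedral, for small $\lambda$ we have
$$\varphi_i(\lambda^\star+\lambda)=\varphi_i(\lambda^\star)+\inf\{\lambda^\top r:\ r\in\partial\varphi_i(\lambda^\star)\}.$$
The supergradients of the right-hand side are the minimizing vectors $r$, see Rockafellar (1970, Theorem 23.10 and Corollary 23.5.3). Near $r_i^\star$, the polyhedron $\partial\varphi_i(\lambda^\star)$ coincides with $r_i^\star+K_i$. Hence, for small $(\lambda,r)$,
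$$r_i^\star+r\in\partial\varphi_i(\lambda^\star+\lambda)\iff r\in K_i,\quad\lambda\in K_i^*,\quad\lambda^\top r=0.\tag{14}$$

From now on, $z=m+g$, $\lambda_i$ and $r_i$ denote deviations from their values at the fixed point. For small $z$, (14) gives $r_i\in K_i$ and $\lambda_i\in K_i^*$. Let $\varepsilon_{ij}=\lambda_j-m_{ij}$ be the fixed-point residual.

Let $o$ be the root in the definition of $C_w$. Put $D=\sum_id_i$ and $\varrho=2\max_i\mathcal R(i,o)$, so that $D\varrho=2C_w$. By Thomson's principle, there are scalar antisymmetric arrays $\theta^i$ with $\operatorname{div}\theta^i=e_i-e_o$ and $\|\theta^i\|^2\le\varrho$.

*Step 1: correcting the multipliers.* Summation by parts gives
$$\lambda_o-\lambda_i=\sum_{j,l}w_{jl}\,\theta^i_{jl}\,\varepsilon_{jl}.\tag{15}$$
In particular, $\|\lambda_i-\lambda_o\|\le\sqrt\varrho\,\|\varepsilon\|$.

Let $\lambda'$ be the projection of $\lambda_o$ onto $\bigcap_iK_i^*$. Then $\lambda'-\lambda_o$ lies in $\sum_iK_i$ and is orthogonal to $\lambda'$. By Carathéodory's theorem, $\lambda'-\lambda_o=Bu$, where $u\ge0$ and $B$ has independent columns $a_s\in\mathcal A_{i_s}$. Since $a_s^\top\lambda_{i_s}\ge0$,
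$$\|Bu\|^2=-\lambda_o^\top Bu\le\sum_su_s\,a_s^\top(\lambda_{i_s}-\lambda_o)\le\|u\|\,\sqrt\varrho\,\|B\|\,\|\varepsilon\|.$$
The last step uses (15) and $\sum_s\|a_s^\top\varepsilon\|^2\le\|B\|^2\|\varepsilon\|^2$.

As $\|B\|\|u\|\le\kappa\|Bu\|$, we obtain $\|\lambda'-\lambda_o\|\le\kappa\sqrt\varrho\,\|\varepsilon\|$. Viewing $\lambda'$ as a constant array,
$$\|m-\lambda'\|\le\big(1+(1+\kappa)\sqrt{2C_w}\big)\|\varepsilon\|.\tag{16}$$

*Step 2: correcting the allocations.* By (10),
$$\nu_i:=c\,r_i+(\operatorname{div}g)_i=\sum_jw_{ij}\varepsilon_{ji}.$$
Hence $\sum_i\|\nu_i\|\le\sqrt D\,\|\varepsilon\|$. Also, $\bar\nu:=\sum_i\nu_i=c\sum_ir_i$.

Write $c\,r_i=\sum_{a\in\mathcal A_i}u_{i,a}\,a$ with $u\ge0$. Then $u$ belongs to the polyhedron $\{u\ge0:\sum_{i,a}u_{i,a}\,a=\bar\nu\}$. So $u=u'+u''$, where $u'$ is a recession direction and $u''$ is a convex combination of vertices. Accordingly $r_i=r_i'+r_i''$, with $r_i'\in K_i$ and $\sum_ir_i'=0$. Define
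$$g'=g+\sum_i\theta^i\,(c\,r_i''-\nu_i).$$
The vectors $c\,r_i''-\nu_i$ sum to zero, so $\operatorname{div}g'=-c\,r'$.

Each vertex is supported on independent columns $a_s\in\mathcal A_{i_s}$ of a matrix $B$, with coefficients $v$ satisfying $Bv=\bar\nu$. Its contribution to $g'$ satisfies
$$\Big\|\sum_s\theta^{i_s}v_sa_s\Big\|\le\|B\|\,\|v\|\sqrt\varrho\le\kappa\sqrt\varrho\,\|\bar\nu\|.$$
By convexity and the triangle inequality,
$$\|g-g'\|\le(1+\kappa)\sqrt{2C_w}\,\|\varepsilon\|.\tag{17}$$

*Step 3: conclusion.* Let $z'=\lambda'+g'$. Since $\kappa\ge1$ and $C_w\ge2$, (16) and (17) give $\|z-z'\|^2\le20.5\,\kappa^2C_w\|\varepsilon\|^2$. In particular, $\lambda'$ and $r'$ are small when $z$ is.

The numbers ${\lambda'}^\top r_i'$ are nonnegative and sum to zero, so all of them vanish. By (14), $(\lambda^\star+\lambda',r^\star+r')$ is an optimal pair. Hence $z'$ corresponds to a fixed point. □

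### Proof of Theorem 5 (Achievable rates)

Consider a $\kappa$-conditioned linear program. By Theorem 4, $z^k$ and $y^k$ converge to a fixed point $z^\infty$. Let $V^k$ be the minimum of $V^k(z^\star)$ over all fixed points. By (12), $V^k$ is nonincreasing and $\|z^k-z^\infty\|\le2\sqrt{V^k}$. In view of (13), it suffices to bound the decay of $\sqrt{V^k}$.

Consider a run of iterations in which $\eta_k=\eta$ is constant. Let $v^k$ be the unique solution of
$$v=(1-\eta)Tv+\eta y^k.$$
The map $y^k\mapsto v^k$ is nonexpansive and leaves fixed points of $T$ unchanged. Thus $\|v^k-z^\infty\|\le\|y^k-z^\infty\|$, and Lemma 1 applies at $v^k$ for all large $k$, whatever $\eta$ is.

Put $u_k=\|z^k-v^k\|$ and $s_k=\|Tz^k-y^k\|$. From (11),
$$u_{k+1}\le\|z^{k+1}-v^k\|+\|y^{k+1}-y^k\|\le(1-\eta)u_k+\eta s_k.$$
Hence $u_{k+1}^2\le(1-\eta)u_k^2+\eta s_k^2$. By (12), also $V^{k+1}\le V^k-\eta s_k^2$. The quantity $U^k=2V^k+u_k^2$ therefore satisfies
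$$U^{k+1}\le U^k-\eta(u_k^2+s_k^2).\tag{18}$$

Next, $\|y^k-Tv^k\|\le u_k+s_k$, while
$$v^k-Tv^k=\eta(y^k-Tv^k),\qquad y^k-v^k=(1-\eta)(y^k-Tv^k).$$
By Lemma 1, some fixed point lies within $H\eta(u_k+s_k)$ of $v^k$. It then lies within $(1+H\eta)(u_k+s_k)$ of both $z^k$ and $y^k$. It follows that
$$U^k\le9(1+H\eta)^2(u_k^2+s_k^2).\tag{19}$$

Finally, $u_k\le\|z^k-z^\star\|+\|y^k-z^\star\|$ for every fixed point $z^\star$, so $2V^k\le U^k\le4V^k$. Combining this with (18) and (19), every sufficiently late run of $n$ iterations satisfies
$$V^{k+n}\le2\exp\Big(-\frac{n\eta}{9(1+H\eta)^2}\Big)V^k.\tag{20}$$
This proves (a).

For (b) and (c), define a *block of size $J$*, for an integer $J\ge2$, as $100J$ iterations with $\eta=1/J$. By (20), each sufficiently late block with $J\ge H$ multiplies $V$ by at most $2e^{-100/36}<e^{-2}$.

Suppose that sizes $J_n$ and periods $\Pi_n$ satisfy
$$\sum_n100J_n/\Pi_n\le1.\tag{21}$$
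Give the $l$th block of level $n$ the deadline $l\,\Pi_n$, and execute all blocks in order of deadline. By (21), the blocks with deadline at most $k$ have total length at most $k$. So at least $\lfloor k/\Pi_n\rfloor$ blocks of level $n$ are complete by iteration $k$.

Since $V$ never increases, the time constant is at most $\Pi_n$ whenever $J_n\ge H$. Each block adds $100$ to $\sum_k\eta_k$, so this sum diverges.

For (b), take $J_n=\lceil5\cdot2^n\sqrt{C_w}\rceil$ and $\Pi_n=\bar\tau(2^{n-1})$, for $n\ge2$. By monotonicity of $\bar\tau$,
$$\sum_{n\ge2}\frac{100J_n}{\Pi_n}\le525\sqrt{C_w}\sum_{n\ge2}\frac{2^n}{\bar\tau(2^{n-1})}\le2100\sqrt{C_w}\,I(\bar\tau)\le1.$$
For $2^{n-1}\le\kappa\le2^n$ we obtain $\tau(\kappa)\le\Pi_n\le\bar\tau(\kappa)$. For $\kappa<2$, we have $\tau(\kappa)\le\tau(2)\le\bar\tau(2)=\bar\tau(\kappa)$.

For (c), take $J_n=2^n$ and $\Pi_n=200\,n^22^n$, for $n\ge1$. Then (21) holds, and $n=\lceil\log_2H\rceil$ gives the stated bound. □

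### Proof of Proposition 1 (Choice of weights)

Let $S_0$ be the set of all agents. Let $S_{n+1}$ be a maximal subset of $S_n$ with pairwise distances at least $2^{n+1}$. These sets decrease to a single agent $o$, and
$$N_n:=|S_n\setminus S_{n+1}|\le M(2^n)-1.$$
We have $N_n=0$ when $2^n>\operatorname{diam}(\mathcal G)$. Therefore $\Psi:=\sum_n2^n\sqrt{N_n}\le\Lambda\Phi$.

By maximality, each agent of $S_n\setminus S_{n+1}$ is joined to $S_{n+1}$ by a path of length below $2^{n+1}$. Place a conductance $1/\sqrt{N_n}$ on every edge of that path. Let $w_{ij}$ be the sum of all conductances placed on the edge $\{i,j\}$, which amounts to connecting them in parallel. Then
$$\sum_id_i\le2\sum_n2^{n+1}\sqrt{N_n}=4\Psi.$$

Every agent reaches $o$ by following at most one such path from each level. Sending a unit current along these paths, Thomson's principle gives
$$\mathcal R(i,o)\le\sum_n2^{n+1}\sqrt{N_n}=2\Psi.$$
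Hence $C_w\le8\Psi^2\le8\Lambda^2\Phi^2$. □
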